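# Universal Low-Power Control of First-Order Memristors with Unknown Monotone Kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minimum-energy protocols for programming a memristor are computed from a model of the device. This study determines how much more Joule heat is needed when no model is available. We consider first-order devices whose switching rate per unit memductance is nondecreasing in the voltage. They are driven within a window $[V_1,V_2]$ by charge-metered pulses, which stop when the target state is reached. The *price of an unknown model* is the smallest worst-case ratio of the mean heat of a device-independent pulse train to the optimum for the device itself. With $\kappa=(V_2/V_1)^2$, the price is exactly $1+\ln\kappa$ for non-volatile devices, and pulses of independent random heights attain it. For monostable volatile devices it is of order $\ln^2\kappa/\ln\ln\kappa$ as $\kappa\to\infty$. For unrestricted volatile devices it is exactly $\kappa$, the ratio guaranteed by always applying $V_2$. When the optimal heat is at most $N$ times that of the weakest pulse, and $\kappa$ is at most a fixed power of $\ln N$, the last price is of order $\min_{m\ge1}\kappa^{1/m}(\ln N)^{(m-1)/2}$. For non-volatile devices with monotone, voltage-independent memductance, we also find the price under a deadline to within an additive term of one.

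**Index Terms**—Memristors, Memristive Systems, Resistance Switching Transitions, Optimal Control, Competitive Analysis, Universal Trees

## I. Introduction

Resistive memory cells are candidates for dense storage, in-memory computing and neuromorphic hardware [1]. Each of these uses requires many write operations, and each write dissipates Joule heat. Slipko and Pershin applied optimal control theory to the reduction of this heat [2]. Later studies treated fractional-order devices [3] and programming by dynamical attractors [4].

A first-order voltage-controlled memristor with internal state $x$ is described by [5]

$$I=G_M(x,V)\,V,\qquad \dot x=f(x,V),\tag{1}$$

where $G_M$ is the memductance and $f$ is the state evolution function. Slipko, Ascoli, Corinto and Pershin reduced the minimum-heat problem for (1) to a pointwise minimization over the voltage [6]. They solved it for the VTEAM model [7] and for a non-volatile approximation of the dynamic balance model [8].

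These protocols require knowledge of $f$ and $G_M$. In [6] the best pulse height may be the lowest admissible voltage, the highest one, or a value in between, depending on the kinetics. The authors of [2] conclude from such model dependence that no universal protocol exists, and that the model must be identified first. Real cells, however, vary widely in switching voltage and speed. Write-termination circuits stop the stimulus once a cell has switched [9], but they leave open which stimulus to apply.

In this work we ask how close one stimulus, followed by termination, can come to the optimum of every device at once. We assume that $f/G_M$ is nondecreasing in $V$, that the highest voltage can complete the transition, and that the lowest does not push the state behind its starting point. Each pulse is ended by a charge meter. For a voltage window $[V_1,V_2]$ and $\kappa=(V_2/V_1)^2$, we obtain the following best possible ratios of mean heat to optimal heat.

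| Devices | Best worst-case ratio |
|---|---|
| Non-volatile | exactly $1+\ln\kappa$ |
| Volatile and monostable | $\Theta(\ln^2\kappa/\ln\ln\kappa)$ as $\kappa\to\infty$ |
| Unrestricted volatility | exactly $\kappa$ |

A nearly optimal universal protocol therefore exists for non-volatile devices. For the window of 1 to 5 V used in [6], its ratio is at most $4.22$, whereas no deterministic rising staircase can guarantee less than $25$. We also treat deadlines, and we describe how the ratio in the last row grows with the number of pulses that a transition needs.

Several ingredients come from other fields. The distribution with tail $1/b$ and the constant $1+\ln\kappa$ are known from pricing under unknown demand [10], [11]. Doubling an unknown budget is a standard technique, used for example in restart strategies [12]. Our protocol for unrestricted volatile devices is a weighted form of the universal trees developed for parity games [13], [14], and its lower bound is inspired by the counting argument of [14]. Those papers bound the size of one tree of prescribed height. Here pulses have unequal costs, the number of levels is free, and the train may be random. To our knowledge, neither the connection with switching energy nor the two laws for volatile devices has appeared before.

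Sec. II formulates the problem and constructs the test devices used in all lower bounds. Sec. III presents the protocols and the main theorems. Sec. IV discusses their scope, and Sec. V concludes. The Appendix proves the lower bounds for volatile devices.

## II. Methods

### A. Control Strategy for an Unknown Device

We consider an increase of the state from $x_{\rm i}$ to $x_{\rm f}$ under voltages in $[V_1,V_2]$, where $0<V_1<V_2$. Other transitions follow by changing signs. The memductance is positive and continuous. The function $F=f/G_M$ is continuous, and is Lipschitz in $x$ uniformly in $V$. Throughout, we assume:

- **(H1)** $F(x,V)$ is nondecreasing in $V$.
- **(H2)** $F(x_{\rm i},V_1)\ge0$, and $F(x,V_2)>0$ for all $x\in[x_{\rm i},x_{\rm f}]$.

If $G_M$ does not depend on $V$, then (H1) only says that a higher voltage does not slow the transition.

Fix a capacitance $C>0$. A *metered pulse* of height $V$ ends when the charge $CV$ has passed through the device. For instance, the current may be mirrored onto a capacitor $C$ whose voltage is compared with $V$. Such a pulse dissipates $CV^2$ in every device. In the variable $\sigma=C^{-1}\int G_M\,dt$ it lasts one unit, and

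$$dx/d\sigma=C\,F(x,V).\tag{2}$$

We measure heat in units of $CV_1^2$. A pulse is then specified by its *level* $b=(V/V_1)^2\in[1,\kappa]$, which is also its cost, and we write $F(x,b)$ for the corresponding value of $F$. A finite train is a *word* $a=(a_1,\dots,a_n)$ of cost $|a|=\sum_j a_j$. We write $y^{[m]}$ for $m$ repetitions of a letter or word $y$.

Pulses follow one another without pause until a termination circuit signals that $x=x_{\rm f}$. The last pulse is charged in full. Let $\varphi_b(x)$ be the state after a pulse, with $\varphi_b(x_{\rm f})=x_{\rm f}$. By (H1), (H2) and the comparison theorem for scalar equations, $\varphi_b$ maps $[x_{\rm i},x_{\rm f}]$ into itself, and

$$x\le x',\quad b\le b'\quad\Longrightarrow\quad\varphi_b(x)\le\varphi_{b'}(x').\tag{3}$$

Let $Q^*$ be the least cost of a word that programs the device. This minimum is attained by compactness. A *protocol* is an infinite, possibly random, sequence of levels chosen without knowledge of the device. Its cost up to termination is denoted by $Q$. The *price of an unknown model* for a class $\mathcal C$ of devices is

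$$\rho(\mathcal C)=\inf_{\text{protocols}}\ \sup_{\text{devices in }\mathcal C}\ \frac{\mathbb E\,Q}{Q^*}.\tag{4}$$

**Remark 1.** For small $C$, the benchmark $Q^*$ is the optimum of [6] without a deadline. Put $\mu(x)=\max_V F(x,V)/V^2>0$. Under any waveform in the window, the state advances by at most $\mu(x)$ per unit of heat. The heat is therefore at least $\int_{x_{\rm i}}^{x_{\rm f}}dx/\mu$. Conversely, a metered pulse at the maximizing voltage advances the state by $CV^2\mu(x)+O(C^2)$. Hence $CV_1^2Q^*$ tends to this integral as $C\to0$.

### B. Device Classes

Let $\mathcal A$ be the class of all devices described above. We distinguish three subclasses.

- $\mathcal N$ consists of the devices with $F\ge0$ throughout the window. We call them *non-volatile*.
- $\mathcal M$ consists of the devices for which $F(x',V)>0$ implies $F(x,V)\ge0$ for all $x<x'$. We call them *monostable*, in a wide sense that allows intervals of equilibria.
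- $\mathcal A_N$ consists of the devices with $Q^*\le N$.

Clearly $\mathcal N\subset\mathcal M\subset\mathcal A$. Whenever (H2) holds, the VTEAM model lies in $\mathcal N$. The full dynamic balance model then lies in $\mathcal M$, since its $f$ decreases with $x$.

Fix an optimal word $a=(a_1,\dots,a_n)$ and let $\xi_0,\dots,\xi_n$ be the states it produces. By (3), a pulse that does not increase the state could be deleted. Thus $x_{\rm i}=\xi_0<\dots<\xi_n=x_{\rm f}$. Call position $j$ *$u$-safe* if $\varphi_u(\xi_j)\ge\xi_j$. Pulses of level at least $u$ then preserve the inequality $x\ge\xi_j$.

**Lemma 1.** *A pulse of level at least $a_j$ takes every state $x\ge\xi_{j-1}$ to a state at least $\xi_j$. Positions $0$ and $n$ are $u$-safe for all $u$. If $a_j\le u$, then positions $j-1$ and $j$ are $u$-safe. For a device in $\mathcal M$, so are all earlier positions.*

*Proof.* The first claim is (3). The second follows from (H2) and termination. If $a_j\le u$, then $\varphi_u(\xi_j)\ge\varphi_u(\xi_{j-1})\ge\xi_j$, which gives the third. Finally, $F(\xi_{j-1},a_j)>0$, so monostability gives $F(\xi_k,u)\ge0$ for $k<j$. ∎

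### C. Test Devices

Take any word $a=(a_1,\dots,a_n)$ and put $a_0=0$. Take also a *holding level* $\ell$, which is either $\infty$ or a number with $1\le\ell\le\min_{j\ge1}a_j$. Define an automaton on $\{0,\dots,n\}$, started at $0$. From a state $j<n$, a pulse of level $b$ leads to

$$\begin{cases}j+1,& b\ge a_{j+1},\\ j,& \ell\le b<a_{j+1},\\ \max\{k\le j: a_k\le b\},&\text{otherwise.}\end{cases}\tag{5}$$

A train *solves* the automaton if it reaches $n$.

**Lemma 2.** *For each $\delta>0$ there is a device with constant memductance and $Q^*\le|a|$ that has the following property. If a train $(b_t)$ programs the device, then the train $b'_t=\min\{\kappa,b_t+2\delta\}$ solves (5) in no more pulses. The device is in $\mathcal M$ if $\ell<\infty$, and in $\mathcal N$ if $\ell=1$.*

*Proof.* Let $[x_{\rm i},x_{\rm f}]=[0,n]$ and $\Lambda=4(n+1)$. Define

$$\psi(x,b)=\max_{0\le k\le n}\Big\{1-\Lambda\,\mathrm{dist}(x,[k-1,k])-\frac{\Lambda}{\delta}(a_k-b)_+\Big\}.$$

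Put $CF=\psi$ if $\ell=\infty$. Otherwise put $CF=\max\{\psi,\,-(\Lambda/\delta)(\ell-\delta-b)_+\}$. The regularity conditions, (H1) and (H2) hold, and $CF\le1$. Since $CF(x,a_k)=1$ on $[k-1,k]$, the word $a$ programs the device.

Suppose $\ell<\infty$. For $b\ge\ell-\delta$ we have $F\ge0$. For $b<\ell-\delta$, the function $F$ is positive exactly on $[0,1/\Lambda)$. This proves the claims about $\mathcal M$ and $\mathcal N$.

We show by induction that $x\le j+\frac12$ while the automaton is in a state $j<n$. If the automaton advances, this follows from $CF\le1$. Otherwise let $k\le j$ be its new state. Then $a_m>b+2\delta$ for $k<m\le j+1$, so

$$\psi\le-n\quad\text{on }\big[k+\tfrac14,\ j+\tfrac34\big].$$

In the second case of (5), we have $k=j$ and $F\le0$ on this interval, so $x$ cannot pass $j+\frac12$. In the third case, $b+2\delta<\ell$, so $CF\le-n$ on the interval. The pulse then ends with $x\le k+\frac14$. Thus $x$ cannot reach $n$ before the automaton does. ∎

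Since $b'_t\le(1+2\delta)b_t$ and $\delta$ is arbitrary, it suffices to prove lower bounds for automata. In those proofs we assume that a random train solves each relevant automaton at mean cost at most $r|a|$, and we bound $r$ from below.

## III. Analysis and Results

### A. Optimal Unconstrained Solution for Non-Volatile Devices

**Theorem 1.** *For every $\kappa>1$,*

$$\rho(\mathcal N)=1+\ln\kappa=1+2\ln(V_2/V_1).$$

*The value is attained by the pulse heights*

$$V_t=\min\{V_2,\ V_1/\sqrt{U_t}\},\tag{6}$$

*where the $U_t$ are independent and uniform on $(0,1)$.*

*Proof.* The levels in (6) satisfy $\Pr(b_t\ge v)=1/v$ for $1\le v\le\kappa$. Hence $\mathbb E\,b_t=1+\ln\kappa$. The state never decreases. Once $x\ge\xi_{j-1}$, the next pulse of level at least $a_j$ gives $x\ge\xi_j$, and the mean wait for that pulse is $a_j$. The mean number of pulses is therefore at most $\sum_ja_j=Q^*$. Wald's identity gives $\mathbb E\,Q\le(1+\ln\kappa)Q^*$.

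For the lower bound, use the words $v^{[m]}$ with $\ell=1$. Let $S_t=b_1+\dots+b_t$, and let $t(v,m)$ be the index of the $m$th pulse of level at least $v$. By assumption, $\mathbb E\,S_{t(v,m)}\le rvm$. For $\varepsilon>0$, Jensen's inequality gives

$$Z(v):=\mathbb E\sum_{m\ge1}e^{-\varepsilon S_{t(v,m)}}\ge\frac1{e^{\varepsilon rv}-1}.\tag{7}$$

Now $b_t=1+\int_1^\kappa\mathbf 1[b_t\ge v]\,dv$, so

$$Z(1)+\int_1^\kappa Z(v)\,dv=\mathbb E\sum_tb_te^{-\varepsilon S_t}\le\int_0^\infty e^{-\varepsilon S}dS=\frac1\varepsilon.\tag{8}$$

Insert (7), multiply by $\varepsilon$, and let $\varepsilon\to0$. The result is $(1+\ln\kappa)/r\le1$. ∎

**Remark 2.** The charge meter is not essential here. Suppose that $G_M=G(x)$ is monotone, and that all pulses have the same width $\tau$. Put $\Delta=\tau V_2^2(G_{\max}-G_{\min})$. Then the mean heat of (6) is at most $(1+\ln\kappa)(Q^*_\tau+3\Delta)$, where $Q^*_\tau$ is the least heat of a train of that width.

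To see this, take the $\xi_j$ from an optimal train of width $\tau$. For either train, freezing $G$ at the start of each pulse changes the heat by at most $\Delta$, because the errors telescope. The random pulses that start in $[\xi_{j-1},\xi_j)$ have mean total level at most $(1+\ln\kappa)a_j$. Replacing their frozen conductances by $G(\xi_{j-1})$, for all $j$, changes the mean heat by at most $(1+\ln\kappa)\Delta$. Adding these three errors gives the bound.

### B. Optimal Constrained Solution for Non-Volatile Devices

Let $\mathcal N'$ consist of the devices in $\mathcal N$ with a monotone, voltage-independent memductance $G(x)$. The shortest programming time $T^{\min}$ is that of the constant voltage $V_2$. Call a protocol *$s$-fast* if there is a constant $A$ such that its programming time satisfies

$$T\le sT^{\min}+AC/G_{\min}$$

almost surely on every device in $\mathcal N'$. The last term allows a bounded number of extra pulses. Let $\rho_s$ be the price (4) for $\mathcal N'$ when only $s$-fast protocols are allowed.

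**Theorem 2.** *For every integer $s$ with $1\le s\le\kappa$,*

$$\frac\kappa s+\ln s\le\rho_s\le\frac\kappa s+\ln s+1.$$

*Proof.* Give every $s$th pulse the level $\kappa$, and give the others the levels $\min\{s,1/U_t\}$. If $a_j\le s$, each pulse reaches $a_j$ with probability at least $1/a_j$. If $a_j>s$, the wait is at most $s$ pulses. The mean number of pulses is again at most $Q^*$. The fixed pulses contribute at most $(\kappa/s)Q^*$ to the mean cost, and the random ones at most $(1+\ln s)Q^*$.

To check the deadline, let $z_0<\dots<z_n=x_{\rm f}$ be the states produced by pulses of level $\kappa$ alone, and put $z_{n+1}=z_n$. At most $s$ pulses of our protocol start in $[z_{k-1},z_k)$, and each of them stays in $[z_{k-1},z_{k+1}]$.

If $G$ is nondecreasing, each of these pulses lasts no longer than pulse $k-1$ of the constant train, provided $k\ge2$. If $G$ is nonincreasing, each lasts no longer than pulse $k+2$, provided $k+2<n$. At most three values of $k$ remain. Hence $T\le s(T^{\min}+3C/G_{\min})$.

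For the lower bound, the test device of $\kappa^{[m]}$ has $T^{\min}=mC/G$. An $s$-fast protocol thus satisfies $t(v,m)\le t(\kappa,m)\le sm+A'$ almost surely, for a fixed integer $A'$. The words $1^{[m]}$ give $\mathbb E\,S_m\le rm$. Therefore

$$\mathbb E\,S_{t(v,m)}\le r(sm+A').$$

Use this estimate in (7) for $v>s$. Then (8) yields $r\ge1+\ln s+(\kappa-s)/s$. ∎

### C. Monostable Volatile Devices

In a volatile device, a weak pulse may erase earlier progress. The protocol must therefore also supply a sufficient holding voltage, whose value is unknown and depends on the state.

**Theorem 3.** *There are absolute constants $c,c'>0$ such that, for all sufficiently large $\kappa$,*

$$c\,\frac{\ln^2\kappa}{\ln\ln\kappa}\le\rho(\mathcal M)\le c'\,\frac{\ln^2\kappa}{\ln\ln\kappa}.$$

*Proof of the upper bound.* Put $h=\lceil\ln\kappa/\ln\ln\kappa\rceil$ and $u_i=\kappa^{i/h}$, so that $u_i/u_{i-1}\le\ln\kappa$. The protocol runs in rounds with budgets $E=1,2,4,\dots$. Each round has stages $i=1,\dots,h$. Stage $i$ consists of $\lfloor E/u_{i-1}\rfloor$ independent pulses with levels

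$$b=\min\big\{\kappa,\ \max\{u_i,\ u_{i-1}/U\}\big\},\tag{9}$$

where $U$ is uniform on $(0,1)$. Their mean level is at most $u_i+u_{i-1}\ln\kappa\le2u_{i-1}\ln\kappa$. The mean cost of a round is thus at most $2Eh\ln\kappa$.

Put $j_0=0$. For $i\ge1$, let $j_i$ be the last index $j$ with $a_j\le u_i$, or $0$ if there is none. Then $j_h=n$. By Lemma 1, positions $0,\dots,j_i$ are safe during stage $i$. For $j_{i-1}<j\le j_i$ we have $a_j\ge u_{i-1}$, and (9) reaches $a_j$ with probability at least $u_{i-1}/a_j$.

Imagine the draws of stage $i$ continued indefinitely. Let $X_i$ be the number of draws needed to reach these letters one after another. Then $\mathbb E\sum_iu_{i-1}X_i\le Q^*$. If this sum is at most $E$, every stage is long enough, and the round programs the device from any starting state. By Markov's inequality, a round fails with conditional probability at most $Q^*/E$.

Let $E_0$ be the first budget that is at least $Q^*$. For $k\ge0$, the round with budget $2^{k+1}E_0$ is reached with probability at most $2^{-k(k+1)/2}$. The mean sum of the budgets used is therefore at most

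$$2E_0\Big(1+\sum_{k\ge0}2^{k-k(k+1)/2}\Big)<15\,Q^*.$$

Hence $\mathbb E\,Q\le30h(\ln\kappa)Q^*$. The lower bound is proved in Appendix A. ∎

### D. Unrestricted Volatile Devices

Without monostability, a barrier that needs a high holding voltage may contain further barriers. The protocol must then supply nested pulses of many widths.

Let $N=2^L$, where $L$ is a positive integer, and put $d_j=\binom{L+j}{j}$. Define $\Phi>1$ by

$$\prod_{j\ge0}\max\{1,\Phi/d_j\}=\kappa.\tag{10}$$

Let $h$ be the integer with $d_{h-1}<\Phi\le d_h$. The product of the first $m$ ratios $\Phi/d_j$ is at most $\kappa$, with equality for $m=h$. Thus

$$\Phi=\min_{m\ge1}\,(\kappa\,d_0d_1\cdots d_{m-1})^{1/m}.$$

**Theorem 4.**

*(a) A deterministic protocol achieves $\rho(\mathcal A_N)\le8h\Phi$. If $N\ge\kappa^4$, then $\rho(\mathcal A_N)\ge c\,7^{-h}\Phi$, where $c>0$ is an absolute constant.*

*(b) Fix $\gamma>0$. For sufficiently large $L$ and $1<\kappa\le L^\gamma$,*

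$$\rho(\mathcal A_N)=\Theta\Big(\min_{m\ge1}\ \kappa^{1/m}L^{(m-1)/2}\Big),$$

*with constants depending only on $\gamma$.*

*(c) For every $\kappa>1$, $\ \lim_{N\to\infty}\rho(\mathcal A_N)=\rho(\mathcal A)=\kappa$.*

*Proof of the upper bounds in (a) and (c).* By (3), pulses of level $\kappa$ program the device in at most $n\le Q^*$ steps. Hence $\rho(\mathcal A)\le\kappa$.

For (a), define

$$B_i=\Phi/d_{i-1},\qquad u_0=1,\qquad u_i=B_iu_{i-1}\quad(1\le i\le h).\tag{11}$$

By (10), $u_h=\kappa$. For an integer $k$, let $W_i(k)$ be the empty word if $i=h+1$ or $2^k<u_{i-1}$. Otherwise define it by concatenation:

$$W_i(k)=W_i(k-1)\ (u_i)\ W_{i+1}(k)\ W_i(k-1).\tag{12}$$

All letters of $W_i(k)$ are at least $u_i$.

*Claim.* Let $i\le h$ and let $p\le q$ be $u_i$-safe positions. Suppose that $a_{p+1},\dots,a_q$ are at least $u_{i-1}$ and have sum at most $2^k$. Then $W_i(k)$ takes every state $x\ge\xi_p$ to a state at least $\xi_q$.

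We use induction on $k+h-i$. The case $p=q$ follows from safety. Otherwise $2^k\ge u_{i-1}$, so (12) applies. Choose $j\in(p,q]$ such that the letters of this segment before $j$, and those after $j$, each have sum at most $2^{k-1}$. There are two cases.

- If $a_j\le u_i$, put $(p',q']=(j-1,j]$.
- If $a_j>u_i$, then $i<h$. Let $(p',q']$ be the maximal run of letters exceeding $u_i$ that contains $j$ and lies in $(p,q]$.

In both cases $p'$ and $q'$ are $u_i$-safe by Lemma 1. By induction, the first copy of $W_i(k-1)$ takes the device from $\xi_p$ to at least $\xi_{p'}$. The middle part takes it to at least $\xi_{q'}$, through the pulse $u_i$ in the first case and through $W_{i+1}(k)$ in the second. The remaining pulses of the middle part lose nothing, by safety. The last copy takes the device to at least $\xi_q$, which proves the claim.

Put $g_i(k)=|W_i(k)|/2^k$. Summing the recursion (12) gives

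$$g_i(k)\le2B_i+\sum_{k'=0}^kg_{i+1}(k').$$

By iteration, for $0\le k\le L$,

$$g_1(k)\le2\sum_{i=1}^hB_i\binom{k+i-1}{i-1}\le2h\Phi.$$

Apply $W_1(0),W_1(1),\dots$ in succession. By the claim with $p=0$ and $q=n$, the device is programmed by the end of $W_1(k)$, where $k=\lceil\log_2Q^*\rceil\le L$. The cost is at most $2h\Phi\,2^{k+1}\le8h\Phi Q^*$. The remaining assertions are proved in Appendices B and C. ∎

## IV. Discussion

A common model-free stimulus is a staircase of rising pulse heights. No deterministic nondecreasing staircase has a ratio below $\kappa$ on $\mathcal N$. If its levels do not tend to $\kappa$, it fails on a device with a high threshold. If they do, its ratio tends to $\kappa$ on the slow test devices $1^{[m]}$. Protocol (6) does better because it keeps returning to low voltages.

Consider the window $V_1=1$ V, $V_2=5$ V of [6]. Theorem 1 gives the guarantee $4.22$ for every device in $\mathcal N$. With a deadline of five times the shortest programming time, Theorem 2 places the price on $\mathcal N'$ between $6.60$ and $7.61$. These bounds hold for each device separately, so they also cover kinetics that change from one write to the next.

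On a particular model the loss can be much smaller. Take the VTEAM model with threshold 1 V and exponent $\alpha$. Each metered pulse adds a constant multiple of $(V-1)^\alpha$ to a fixed increasing function of the state, with $V$ in volts. By Wald's identity, the ratio of (6) tends, as $C\to0$, to

$$\frac{\mathbb E V^2/\,\mathbb E(V-1)^\alpha}{\min_V V^2/(V-1)^\alpha}.$$

This equals $1.32$, $1.67$ and $2.28$ for $\alpha=1,2,3$. A designer who knows that $\alpha\ge2$ should still apply $V_2$, as shown in [6].

For unrestricted volatile devices, Theorem 4(b) gives a sequence of regimes. The price is of order $\kappa$ for $\kappa\le L$, of order $\sqrt{\kappa L}$ for $L\le\kappa\le L^3$, and of order $\kappa^{1/3}L$ for $L^3\le\kappa\le L^6$. Each transition corresponds to one more level of nesting in (12). By contrast, the prices in Theorems 1 and 3 do not depend on the number of pulses that the device needs.

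The results have several limits.

- The test devices are worst-case constructions and are not fitted to measurements. Their memductance does not reveal the state before termination, as during an incubation phase. The lower bounds therefore also apply to controllers that monitor the current, but they need not hold for narrower classes in which the state can be tracked.
- The constants in Theorems 3 and 4 are not optimized, and the corresponding protocols are mainly of interest for wide voltage windows.
- Only heat in the device is counted, and deadlines are treated only for $\mathcal N'$.

## V. Conclusions

For first-order memristors with monotone kinetics and write termination, we have determined how much energy is lost by programming without a model. One random pulse train is within the factor $1+2\ln(V_2/V_1)$ of the optimum for every non-volatile device, and no protocol has a smaller worst-case factor. Monostable volatility keeps the loss polylogarithmic. With unrestricted volatility and transitions of unbounded length, no protocol has a better guarantee than the highest admissible voltage. Natural next steps are an experimental test of (6) and the corresponding problem for devices with a thermal state variable.

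## Appendix

### A. Lower Bound in Theorem 3

We may assume $r\le\ln^2\kappa$. Choose a power of two $B$ with $17\ln^2\kappa\le B<34\ln^2\kappa$. Let $\ell_i=B^i$, for $0\le i<H$, be the powers of $B$ not exceeding $\sqrt\kappa$. Let $v$ range over the $J$ powers of two in $[\sqrt\kappa,\kappa]$. Then

$$H\ge\frac{\ln\kappa}{2\ln B},\qquad J\ge\tfrac12\log_2\kappa-1.$$

Fix a power of two $E\ge16H\kappa\ln^2\kappa$. For each pair $(i,v)$, take the automaton with holding level $\ell_i$ and word

$$\big(\ell_i^{[v/\ell_i]}\,v\big)^{[E/v]}.$$

Each of these words costs $2E$. Consider the longest prefix of the random train that costs at most $4rE$. By Markov's inequality, it solves each automaton with probability at least $1/2$. Some realization $w$ of this prefix therefore solves at least $HJ/2$ of them.

Let $Z_i$ be the set of pulse indices lying in maximal runs of $w$ that have all levels at least $\ell_i$ and length at least $E/\ell_i$. Each such run costs at least $E$. Hence $Z_i$ has at most $4r$ runs and at most $4rE/\ell_i$ elements. The sets $Y_i=Z_i\setminus\bigcup_{i'>i}Z_{i'}$ are disjoint.

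Suppose $w$ solves $(i,v)$. Any pulse below $\ell_i$ resets this automaton to $0$, so its successful passage lies in $Z_i$. Mark the $E/v$ pulses of that passage which advance over a letter in the position of $v$. They have levels at least $v$, and their indices are more than $v/\ell_i$ apart. The number of marked pulses in $\bigcup_{i'>i}Z_{i'}$ is at most

$$\sum_{i'>i}\Big(\frac{4rE}{\ell_{i'}}\cdot\frac{\ell_i}{v}+4r\Big)\le\frac{4r}{B-1}\cdot\frac Ev+4rH\le\frac E{2v}.$$

Thus $Y_i$ contains at least $E/(2v)$ pulses of level at least $v$.

A level $b$ is at least half the sum of the powers of two in $[1,b]$. Summing over the disjoint sets $Y_i$, each solved pair therefore contributes at least $E/4$ to $|w|$. Hence $4rE\ge HJE/8$, that is, $r\ge HJ/32$. This has the required order. ∎

### B. Lower Bound in Theorem 4(a), and Proof of (b)

Assume $N\ge\kappa^4$. If $L<64$, then $\Phi\le\kappa<2^{16}$, and the bound follows from $\rho\ge1$. Let $L\ge64$. Since $d_{j+1}/d_j=1+L/(j+1)$, equation (10) gives

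$$2^{L/4}\ge\kappa\ge\prod_{j<h}\frac{d_{h-1}}{d_j}\ge(1+L/h)^{h(h-1)/2}.\tag{A1}$$

If $h\ge L$, then $(1+L/h)^h\ge2^L$, which contradicts (A1). Thus $h<L$, and (A1) gives $h(h-1)\le L/2$. In particular, $h\le\sqrt L$.

Put $k_0=L-\lceil\log_2(2h+2)\rceil$. Let $\mathcal K$ be the set of integers in $[\log_2\kappa,k_0)$, and let $K$ be its size. Then

$$K-h\ge\tfrac34L-\sqrt L-\log_2(\sqrt L+1)-3\ge L/2.\tag{A2}$$

We use the levels (11). For each choice of $k_1>\dots>k_h$ in $\mathcal K$, define the words

$$A_h=u_h^{[\lceil2^{k_h}/u_h\rceil]},\qquad A_{i-1}=\Big(u_{i-1}^{[\lceil2^{k_i}/u_{i-1}\rceil]}\,A_i\Big)^{[2^{k_{i-1}-k_i}]}\quad(1\le i\le h).$$

Induction gives $|A_i|\le2(h-i+1)2^{k_i}$, and so $|A_0|\le2(h+1)2^{k_0}\le N$.

We take $\ell=\infty$. The transition (5) is then $j\mapsto\max\{k\le j+1:a_k\le b\}$, which is monotone in $j$. Consequently, a word solves an automaton whenever one of its contiguous subwords does.

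**Step 1: one level of nesting.** Suppose a word $w$ solves $A_{i-1}$. Consider a copy of $A_i$ occupying positions $p+1,\dots,q$. Let $t$ be the first time the automaton reaches $q$, and let $t'$ be the last earlier time at which its state is at most $p$. Upward steps have size one, so the state at $t'$ is $p$.

At times $t'+1,\dots,t$ the state lies in $(p,q]$. A state $k$ can only result from a pulse of level at least $a_k$, so all these pulses have level at least $u_i$. After a shift by $p$, the transitions in this period are those of the automaton of $A_i$. Therefore $t$ lies in a maximal run of levels at least $u_i$ that solves $A_i$. Let $n_i(w)$ be the number of such runs.

The times $t$ for successive copies differ by at least $2^{k_i}/u_{i-1}$. If two successive times lie in the same run, the pulses between them cost at least $B_i2^{k_i}$. These intervals are disjoint. Counting the $2^{k_{i-1}-k_i}$ copies and multiplying by $2^{k_i}$ gives

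$$2^{k_{i-1}}\le2^{k_i}n_i(w)+|w|/B_i.\tag{A3}$$

**Step 2: summation over the scales.** For $1\le i\le h$, put

$$M_i(w)=\sum_{k_i>\dots>k_h}2^{k_i}\,\mathbf 1[w\text{ solves }A_i],$$

where the indices run over $\mathcal K$. Let $M_0(w)$ be $2^{k_0}$ times the number of choices for which $w$ solves $A_0$. Solving $A_h$ requires $|w|\ge2^{k_h}$, so $M_h(w)\le2|w|$.

A sum of distinct powers of two is at most twice its largest term. Hence (A3) gives

$$M_{i-1}(w)\le2\sum_yM_i(y)+2\binom K{h-i+1}\frac{|w|}{B_i},$$

where $y$ runs over the maximal runs of levels at least $u_i$ in $w$. We iterate this inequality, using $\sum_y|y|\le|w|$, $1/B_{j+1}=d_j/\Phi$ and $1\le d_h/\Phi$. The result is

$$M_0(w)\le\frac{2^{h+1}|w|}\Phi\sum_{j=0}^h\binom K{h-j}d_j.$$

By (A2),

$$\binom K{h-j}d_j=\binom Kh\binom hj\prod_{m=1}^j\frac{L+m}{K-h+m}\le\binom Kh\binom hj2^j.$$

Therefore

$$M_0(w)\le2\cdot6^h\binom Kh\frac{|w|}\Phi.\tag{A4}$$

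**Step 3: averaging.** As in Appendix A, some prefix $w$ of cost at most $4r(h+1)2^{k_0}$ solves at least half of the $\binom Kh$ automata $A_0$. Substitution in (A4) yields

$$r\ge\frac{\Phi}{16(h+1)6^h},$$

which proves (a).

For (b), the condition $N\ge\kappa^4$ holds once $L$ is large. From (A1) and $h\le\sqrt L$ we get $L^{h(h-1)/4}\le\kappa\le L^\gamma$. Thus $h$ is bounded in terms of $\gamma$, and (a) gives $\rho(\mathcal A_N)=\Theta(\Phi)$. The minimizing $m$ in (b) is also bounded, since $L^{(m-1)/2}\le\kappa$. For bounded $j$ we have $d_j=\Theta(L^j)$. The minimum in (b) and the minimum that equals $\Phi$ therefore agree up to constant factors. ∎

### C. Lower Bound in Theorem 4(c)

Fix positive integers $M,K$ and a number $\varepsilon\in(0,1)$. For $1\le k\le K$, take $\ell=\infty$ and the word

$$\big(1^{[M2^k]}\,\kappa^{[2^k]}\big)^{[2^{K-k}]}.$$

Its cost is $(M+\kappa)2^K$, which is at most $N$ for large $N$. Let $\nu_k(w)$ count the maximal runs of level $\kappa$ in $w$ that have length at least $2^k$. If $w$ solves the $k$th automaton, the argument of Step 1 gives

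$$2^K\le2^k\nu_k(w)+\frac{|w|}{\kappa M}.$$

Moreover, $\sum_k2^k\nu_k(w)\le2|w|/\kappa$ for every word $w$.

Let $w$ be the longest prefix of the random train that costs at most $(1-\varepsilon)\kappa M2^K$. Each automaton that it solves has $2^k\nu_k(w)\ge\varepsilon2^K$, so it solves at most $2M/\varepsilon$ of them. Some automaton is thus solved by $w$ with probability at most $2M/(\varepsilon K)$. It follows that

$$r\ge\Big(1-\frac{2M}{\varepsilon K}\Big)(1-\varepsilon)\,\frac{\kappa M}{M+\kappa}.$$

Letting $K\to\infty$, then $M\to\infty$, and then $\varepsilon\to0$ gives $\liminf_{N\to\infty}\rho(\mathcal A_N)\ge\kappa$. Since $\rho(\mathcal A_N)\le\rho(\mathcal A)\le\kappa$, this proves (c). ∎
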